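# Consistency, Equivalence and Optimization for Cyclic Binary CP-nets: Polynomial with One Parent, PSPACE-complete with Two

Claude

*Autonomous unpublished manuscript*

## Abstract

The knowledge compilation map of Fargier, Mengel and Mengin leaves most queries open for CP-nets with complete, explicitly listed tables and a possibly cyclic dependency graph. We settle these queries. Consistency, comparisons, equivalence, top-$p$, checking and extracting undominated alternatives, strict cut extraction and cut counting are PSPACE-complete, even if every attribute is binary and has at most two parents. For binary attributes with at most one parent, all of them take polynomial time. This answers a question of Goldsmith, Lang, Truszczyński and Wilson on CP-nets with boundedly many parents. We also show that cut counting is tractable for binary polytree CP-nets of bounded indegree.

## 1 Introduction

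The choice of a language for representing preferences depends on the queries that it can answer quickly. CP-nets [BBD+04] are a standard candidate: for each attribute, a table gives the preferred values as a function of some parent attributes. If the dependency graph is acyclic, the preferences are consistent and the best alternative is easy to find. Natural preferences can however have cyclic dependencies [DB02].

Goldsmith et al. [GLTW08] prove that dominance and consistency are PSPACE-complete when tables may be incomplete, or when their conditions may be arbitrary formulas. They leave open the case of a bounded number of parents, and that of complete tables with conjunctive conditions. Accordingly, seven of the ten queries tabulated by Fargier, Mengel and Mengin [FMM23] have no entry for CP-nets. Two of them, top-$p$ and the extraction of an undominated alternative, have no entry even for unrestricted conditional preference statements.

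The purpose of this paper is to complete this part of the map and to locate the point at which hardness begins.

**Theorem 1.** *Consider the queries consistency, $R$-comparison for $R\in\{\succeq,\succ,\sim,\bowtie\}$, equivalence, top-$p$, undominated check, undominated extract, $\succ$-cut extraction, and $\succ$- and $\succeq$-cut counting. For binary CP-nets with complete tables and possibly cyclic dependencies:*

1. *each query takes polynomial time if every attribute has at most one parent;*
2. *each query is PSPACE-complete if every attribute has at most two parents.*

*The second statement also holds for all CP-nets, and for unrestricted conditional preference statements.*

We call a search or counting query PSPACE-complete if it can be answered in polynomial space and one call to it, with polynomial-time processing, decides a PSPACE-complete problem.

Sections 2 and 3 fix notation and define the languages. Section 4 describes what nets with one or two parents can express, and Section 5 derives the complexity of the queries. Proofs are in the appendix.

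## 2 Preliminaries

### 2.1 Combinatorial Domains and Preference Relations

An *alternative* $o$ gives a value $o[X]$ to each of $n$ attributes $X$. Binary attributes take values in $\{0,1\}$, and $o^X$ denotes $o$ with the value of $X$ flipped.

Given a preorder $\succeq$ on alternatives, $\succ$, $\sim$ and $\bowtie$ denote strict preference, indifference and incomparability. We write
$$\mathrm{Up}(o)=\{o' : o'\succeq o\},\qquad [o]=\{o' : o'\sim o\}.$$
The alternative $o$ is *undominated* if $\mathrm{Up}(o)=[o]$. A formula is *consistent* if its preorder is antisymmetric.

### 2.2 A PSPACE-complete Problem

For a Boolean circuit $F:\{0,1\}^m\to\{0,1\}^m$ with $m\ge1$, let $T=2^m-1$, and let $\alpha$ be the first bit of the iterate $F^T(0)$. Deciding whether $\alpha=1$ is PSPACE-complete. Indeed, $F$ can be the step function of a halting polynomial-space machine, encoded so that $0$ is the initial configuration, halting configurations are fixed, and their first bit records acceptance. The symbols $F,m,T,\alpha$ keep this meaning throughout.

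## 3 Languages

### 3.1 CP-nets

In a binary CP-net, the table of $X$ lists a Boolean function $f_X$ of the parents of $X$, which gives the preferred value of $X$. No attribute is its own parent. We call $f_X$ the *rule* of $X$ and write $X\leftarrow f_X$.

The attribute $X$ is *unstable* in $o$ if $o[X]\ne f_X(o)$. The step from $o$ to $o^X$ is then an *improving flip*. We have $o'\succeq o$ exactly when $o$ *reaches* $o'$ by a sequence of improving flips. To *update* an attribute is to flip it if it is unstable. A change from 0 to 1 is a *rise*, and the opposite change is a *fall*.

We write $\mathsf{CPnet}_d$ for the language of binary CP-nets with at most $d$ parents per attribute. In the notation of [FMM23],
$$\mathsf{CPnet}_1\subseteq\mathsf{CPnet}_2\subseteq\mathsf{CPnet}\subseteq\textsf{1-CP}{\ntriangleright}{\wedge}\subseteq\textsf{1-CP}{\ntriangleright}\subseteq\mathsf{CP}.$$
Here $\mathsf{CP}$ allows arbitrary sets of conditional preference statements. The language $\textsf{1-CP}{\ntriangleright}$ allows those that swap one attribute and have no free part, and $\wedge$ restricts conditions to conjunctions. We need only one property of these larger languages: their preorders are reflexive and transitive closures of relations that can be tested in polynomial time.

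### 3.2 GAI Decompositions

A $\mathsf{GAI}$ formula ranks alternatives by a sum of local utilities, given by tables of rationals written in binary. In $\mathsf{GAI}_k$, each table involves at most $k$ attributes.

## 4 Expressiveness

Our first result is that two parents suffice to reproduce the cycles of a succinctly given graph. Let $\Phi(x,y,z)$ be a nonempty conjunction of constraints "exactly one of $\ell_1,\ell_2,\ell_3$ is true", each on three distinct variables. The tuples $x$ and $y$ have the same length. The graph $G_\Phi$ has an edge from $x(\sigma)$ to $y(\sigma)$ for every model $\sigma$ of $\Phi$.

**Proposition 2.** *From $\Phi$ one can compute in polynomial time a net $\varphi\in\mathsf{CPnet}_2$, with injective polynomial-time maps $o_0,o_1$ from models of $\Phi$ to alternatives, such that:*

*(a) if $y(\sigma)=x(\tau)$, a nonempty improving sequence leads from $o_{1-i}(\sigma)$ to $o_i(\tau)$, for $i=0,1$;*

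*(b) $\varphi$ is consistent if and only if $G_\Phi$ is acyclic.*

Breaking large rules into two-input gates does not prove this. An improving sequence can start anywhere and leave a gate at a wrong value forever, which may create spurious cycles. We use a gadget whose output, along any cycle of flips, changes no more often than either input. A chain of these gadgets drives a clock, and a counting argument shows that each phase of the clock traverses an edge of $G_\Phi$.

The second construction controls the indifference classes. Given an attribute $U$, call $o$ a *trap* if $U=0$ throughout $\mathrm{Up}(o)$.

**Proposition 3.** *From $F$ and $j\in\{0,1\}$ one can compute in polynomial time a net $\psi_j\in\mathsf{CPnet}_2$, an attribute $U$ and an alternative $o^\circ$ such that:*

*(a) if $\alpha=j$, every alternative reaches every other one;*

*(b) if $\alpha\ne j$, then $o^\circ$ is a trap and every alternative reaches a trap.*

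Both constructions borrow standard devices from asynchronous circuit design: two-rail encodings, mutual exclusion, latches and request–acknowledge signalling (see [Var90]).

Nets with fewer dependencies have much simpler preorders.

**Proposition 4.** *Fix $d$. For nets of $\mathsf{CPnet}_d$ whose dependency graph is a disjoint union of polytrees, membership in $\mathrm{Up}(o)$ and the size of $\mathrm{Up}(o)$ can be computed in polynomial time.*

The membership part is known [BD03, BBD+04]. Our counting argument builds on the maximal flip counts of Brafman and Domshlak [BD03].

**Proposition 5.** *For $\mathsf{CPnet}_1$, membership in $\mathrm{Up}(o)$ and the sizes of $\mathrm{Up}(o)$ and $[o]$ can be computed in polynomial time.*

The proof combines Proposition 4 with the dynamics of an isolated cycle, which is known from the study of regulatory networks [RMCT03].

## 5 Queries

Table 1 collects the results on CP-nets. Theorem 1 follows from Propositions 6–11 and the polynomial-space upper bound for $\mathsf{CP}$ in Appendix B.

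| Query | $\mathsf{CPnet}$ in [FMM23] | $\mathsf{CPnet}_1$ | $\mathsf{CPnet}_2$ up to $\mathsf{CP}$ |
|---|---|---|---|
| consistency | open | P | PSPACE-complete |
| $\succeq,\succ,\bowtie$-comparison | NP/coNP-hard | P | PSPACE-complete |
| $\sim$-comparison | open | P | PSPACE-complete |
| equivalence | open | P | PSPACE-complete |
| top-$p$ | open | P | PSPACE-complete |
| undominated check | open | P | PSPACE-complete |
| undominated extract | open | P | PSPACE-complete |
| $\succeq$-cut extraction | P | P | P |
| $\succ$-cut extraction | open | P | PSPACE-complete |
| $\succ,\succeq$-cut counting | #P-hard | P | PSPACE-complete |

*Table 1: Queries on CP-nets. P means polynomial time. The row for $\succeq$-cut extraction is from [FMM23].*

### 5.1 Consistency

**Consistency.** Decide whether the preorder of a given formula is antisymmetric.

Acyclic CP-nets are always consistent [BBD+04]. Cyclic ones are studied in [DB02, GLTW08]. A related problem, the convergence of asynchronous systems whose rules are arbitrary circuits, is PSPACE-complete [JLSW17]. The one-parent criterion below is implicit in [RMCT03].

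**Proposition 6.** *Consistency is PSPACE-complete for $\mathsf{CPnet}_2$. A net of $\mathsf{CPnet}_1$ without redundant parents is consistent if and only if each of its dependency cycles has length two and an even number of negated rules.*

### 5.2 Comparing Alternatives

**$R$-comparison.** Given a formula and $o\ne o'$, decide whether $o\mathrel{R}o'$.

These queries are PSPACE-complete for $\textsf{1-CP}{\ntriangleright}{\wedge}$ [GLTW08]. They remain so with complete tables of at most four rows.

**Proposition 7.** *For $R\in\{\succeq,\succ,\sim,\bowtie\}$, $R$-comparison is tractable for $\mathsf{CPnet}_1$ and PSPACE-complete for $\mathsf{CPnet}_2$. Except for $\sim$, hardness holds for consistent nets.*

### 5.3 Comparing Theories

**Equivalence.** Decide whether two given formulas define the same preorder.

In [FMM23], equivalence is shown to be coNP-hard for $\textsf{1-CP}{\ntriangleright}{\wedge}$. It is also stated to be tractable for CP-nets, by an argument about canonical forms of acyclic nets. That statement cannot extend to cyclic nets unless P = PSPACE.

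**Proposition 8.** *Equivalence is tractable for $\mathsf{CPnet}_1$. It is PSPACE-complete for $\mathsf{CPnet}_2$, even if one of the two nets is in $\mathsf{CPnet}_1$. For $\mathsf{GAI}$ and each $\mathsf{GAI}_k$, $k\ge1$, equivalence and consistency are coNP-complete.*

The last sentence is a routine consequence of [WY92], included because the corresponding entries of the map are blank.

### 5.4 Top $p$ Alternatives

**Top-$p$.** Given a formula, a listed set $S$ of alternatives and $p<|S|$, return a sequence of $p$ distinct elements of $S$ in which each element is preceded by all elements of $S$ strictly preferred to it.

For acyclic CP-nets, ordering two alternatives in this sense is easy, although comparing them is hard [BBD+04]. Consistency cannot replace acyclicity in that result.

**Proposition 9.** *Top-$p$ is tractable for $\mathsf{CPnet}_1$. It is PSPACE-complete for $\mathsf{CPnet}_2$, even for consistent nets with $p=1$ and $|S|=2$.*

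### 5.5 Optimization

**Undominated check.** Decide whether a given alternative is undominated.

**Undominated extract.** Find some undominated alternative of a given formula.

The first query is PSPACE-complete for $\textsf{1-CP}{\ntriangleright}{\wedge}$ [GLTW08, FMM23]. Its analogue for graphical games, membership in a sink equilibrium, is PSPACE-hard [FP08]. Hardness of extraction needs a further argument, since every undominated alternative must reveal the answer.

**Proposition 10.** *Both queries are tractable for $\mathsf{CPnet}_1$ and PSPACE-complete for $\mathsf{CPnet}_2$.*

### 5.6 Cuts

The $\succeq$-cut of $o$ is $\mathrm{Up}(o)\setminus\{o\}$, and its $\succ$-cut is $\mathrm{Up}(o)\setminus[o]$.

**Cut extraction.** Find an element of the cut, or report that there is none.

**Cut counting.** Compute the size of the cut.

Counting is #P-hard for acyclic CP-nets, and the polytree case is left open in [FMM23].

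**Proposition 11.** *The two counting queries and $\succ$-cut extraction are tractable for $\mathsf{CPnet}_1$ and PSPACE-complete for $\mathsf{CPnet}_2$. For each fixed $d$, both counting queries are tractable for polytree nets of $\mathsf{CPnet}_d$.*

## 6 Conclusion

Once cyclic dependencies are allowed, binary CP-nets with two parents are as hard as unrestricted preference statements for every query of Table 1. With one parent, all these queries are tractable.

These results fill every blank cell of the query table of [FMM23], with one qualification: polytree cut counting is settled only for binary attributes and bounded indegree. Our reductions use attributes with many children. We do not know whether consistency remains PSPACE-complete with two parents and a bounded number of children.

## A Proofs for Section 4 (Expressiveness)

### A.1 Proof of Proposition 2

A *loop* is a nonempty improving sequence that returns to its first alternative. We read loops cyclically. A net is consistent exactly when it has no loop.

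Given a loop and a Boolean function $g$ of the attributes, let $\#g$ be the number of rises of $g$, which is also its number of falls. Then
$$\#\neg g=\#g,\qquad \#(g\vee h)\le\#g+\#h,\qquad \#X\le\#f_X. \tag{1}$$
The last inequality holds because $f_X$ must rise between a fall of $X$ and the next rise of $X$.

**Lemma 1.** *Suppose $U\leftarrow r\wedge\neg V$ and $V\leftarrow s\wedge\neg U$, where $r,s$ are literals on other attributes. Along a loop, $U=V=1$ holds either always or never. Every flip of $U$ gives it the current value of $r$, and likewise for $V$ and $s$. In particular, $\#U\le\#r$ and $\#V\le\#s$.*

*Proof.* No flip makes $U\wedge V$ rise, so it is constant along the loop. If it is true, neither attribute flips. If it is false, then $V=0$ at each flip of $U$, so the rule of $U$ equals $r$ at that moment. The argument for $V$ is symmetric. ∎

A *join* with input attributes $I,J$ and output $B$ consists of five new attributes:
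$$U\leftarrow I\wedge\neg V,\quad V\leftarrow J\wedge\neg U,\quad A\leftarrow U\wedge\neg B,\quad Q\leftarrow A\wedge V,\quad B\leftarrow Q\wedge\neg A.$$
Call an attribute *armed* if its value is 1 and its rule is false.

**Lemma 2.** *(a) Along a loop, $\#B\le\min(\#I,\#J)$. If $\#I=\#J=0$, no attribute of the join flips.*

*(b) Suppose the five attributes are 0, and $I,J$ are armed, with rules that involve none of these seven attributes. Then improving flips of these seven attributes can leave $B$ armed and the other six at 0.*

*Proof.* (a) Consider the interval from one rise of $B$ to the next. It starts with $A=0$, and $A$ cannot rise while $B=1$. So $B$ falls at a moment when $A=Q=0$.

Before $B$ rises again, $Q$ must rise, which requires $A=V=1$. Before that, $A$ must rise, which requires $U=1$. After the rise of $Q$ and before that of $B$, the attribute $A$ must fall while $B=0$, which requires $U=0$. The interval therefore contains, in this order, moments with $U=1$, with $V=1$, and with $U=0$.

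Since $U$ is not constant, Lemma 1 shows that $U$ and $V$ are never both 1. Hence $U$ falls and $V$ rises between the first two moments. This gives $\#B\le\#U\le\#I$ and $\#B\le\#V\le\#J$.

If $I,J$ are constant, so are $U,V$ by Lemma 1. The same lemma, applied to the pair $A,B$, shows that $A$ is constant. Then $Q$ and $B$ are constant by (1).

(b) Flip $U,A,I,U,V,Q,J,V,A,B,Q$ in this order. ∎

**The net.** There is a clock attribute $C$. Write $C_1$ for the literal $C$ and $C_0$ for $\neg C$. For a literal $\ell$ on $x$, let $\ell'$ be the corresponding literal on $y$. For $i=0,1$, *layer $i$* has the following attributes:
$$
\begin{aligned}
R_i^\ell&\leftarrow C_i\wedge\neg R_i^{\neg\ell}&&\text{for each literal $\ell$ on $y$ or $z$},\\
R_i^\ell&\leftarrow C_i\wedge R_{1-i}^{\ell'}&&\text{for each literal $\ell$ on $x$},\\
E_i^\ell&\leftarrow C_i\wedge R_{1-i}^{\ell}&&\text{for each literal $\ell$ on $x$},\\
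D_i^\gamma&\leftarrow R_i^{\ell_1}\vee R_i^{\ell_2}&&\text{for each constraint }\gamma=(\ell_1,\ell_2,\ell_3).
\end{aligned}
$$
The *tests* of layer $i$ are the following formulas:

- (T1) $R_i^\ell\vee R_i^{\neg\ell}$, for $\ell$ on $y$ or $z$;
- (T2) $C_i\vee R_i^\ell$, for $\ell$ on $x$;
- (T3) $E_i^\ell\vee E_i^{\neg\ell}$, for $\ell$ on $x$;
- (T4) $R_i^{\neg\ell_a}\vee R_i^{\neg\ell_b}$, for each constraint and $1\le a<b\le3$;
- (T5) $D_i^\gamma\vee R_i^{\ell_3}$, for each constraint $\gamma$.

Each test $g$ gets a *monitor* attribute, with rule $g$ in layer 1 and rule $\neg g$ in layer 0. List the monitors as $M_1,\dots,M_k$. Put $B_1=M_1$. For $2\le h\le k$, let $B_h$ be the output of a new join with inputs $B_{h-1}$ and $M_h$. Finally, set $C\leftarrow B_k$. Every attribute has at most two parents.

In the alternative $o_i(\sigma)$, the clock is $1-i$ and all monitors are $i$. Each $R_i^\ell$ is the truth value of $\ell$ in $\sigma$, and each $D_i^\gamma$ agrees with its rule. All other attributes are 0.

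**Proof of (a).** Start from $o_{1-i}(\sigma)$, where $C_i$ is true.

1. Raise $E_i^\ell$ for the literals on $x$ that are true in $\sigma$.
2. Raise $R_i^\ell$ for the literals true in $\tau$. For literals on $x$, this is possible because $x(\tau)=y(\sigma)$.
3. Lower all attributes $R_{1-i}^\ell$ that are 1, and then update the attributes $D$ of both layers.

Now all tests of layer $i$ are true and all tests of layer $1-i$ are false. So the rule of every monitor has value $i$.

If $i=1$, raise the monitors, return the attributes $E$ to 0, and lower $C$. If $i=0$, all monitors are armed. Apply Lemma 2(b) to the joins in order, return the attributes $E$ to 0, raise $C$, and lower $B_k$. In both cases we arrive at $o_i(\tau)$.

**Proof of (b).** If $G_\Phi$ has a cycle, traversing it twice and applying (a) gives a loop.

Conversely, fix any loop and let $N=\#C$. By (1) and Lemma 2(a),
$$\#g\ge N\quad\text{for every test }g. \tag{2}$$

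Suppose $N=0$. By Lemma 1, the attributes $R_i^\ell$ with $\ell$ on $y$ or $z$ are constant. By (1), so are the remaining attributes $R$, then the attributes $E$ and $D$, then the monitors. By Lemma 2(a), so are the joins. This contradicts the nonemptiness of the loop.

Thus $N\ge1$, and the flips of $C$ divide the loop into $2N$ *phases*. An *$i$-phase* is one in which $C=i$. The attributes $R_i^\ell$ and $E_i^\ell$ can rise only in $i$-phases.

*Step 1: each phase assigns $y$ and $z$.* Let $\ell$ be a literal on $y$ or $z$. By Lemma 1, neither $R_i^\ell$ nor $R_i^{\neg\ell}$ falls in an $i$-phase. So (T1) rises at most once in each $i$-phase, and nowhere else. By (2), it rises in every $i$-phase. Both attributes are therefore 0 at the start of each $i$-phase. By Lemma 1, exactly one is 1 at its end.

*Step 2: each phase copies the previous $y$ into $x$.* The test (T2) can rise only at the $N$ steps where $C_i$ becomes true, and only if $R_i^\ell=0$ there. By (2), all $R_i^\ell$ with $\ell$ on $x$ are 0 at the start of every $i$-phase.

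During an $i$-phase, no attribute $R$ of layer $1-i$ rises. So, for $\ell$ on $x$, the rules of $R_i^\ell$ and $E_i^\ell$ cannot rise within the phase. Consequently, each of these attributes rises at most once in the phase, and only if its parent in layer $1-i$ is 1 at the start.

Fix an $i$-phase and a variable of $x$. By Step 1, exactly one literal $\ell$ of that variable has $R_{1-i}^{\ell'}=1$ at the start of the phase. Then $R_i^{\neg\ell}$ stays 0 throughout the phase. In the next phase, $E_{1-i}^{\neg\ell}$ cannot rise. Also, $E_{1-i}^{\ell}$ rises there at most once, and only if $R_i^\ell=1$ at the end of the fixed phase.

This applies to every $i$-phase. Hence the test (T3) of layer $1-i$ rises at most once per $(1-i)$-phase, and nowhere else. By (2), it rises in each of them. So $R_i^\ell$ is indeed 1 at the end of the fixed phase.

Steps 1 and 2 attach an assignment of $(x,y,z)$ to each $i$-phase, whose $x$ is the $y$ of the preceding phase. Every $R_i^\ell$ starts the phase at 0. If $\ell$ is true in the assignment, $R_i^\ell$ rises once and stays at 1 until the phase ends. Otherwise it stays at 0.

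*Step 3: the assignments satisfy $\Phi$.* Fix a constraint $\gamma=(\ell_1,\ell_2,\ell_3)$. A test (T4) rises at most once per $i$-phase, and only if $\ell_a$ or $\ell_b$ is false in that phase. By (2), at most one of the three literals is true in each phase. On the other hand, (1) and (2) give
$$N\le\#(D_i^\gamma\vee R_i^{\ell_3})\le\#R_i^{\ell_1}+\#R_i^{\ell_2}+\#R_i^{\ell_3}.$$
The right side counts the true literals of $\gamma$ over the $N$ phases with $C=i$. Each of these phases therefore has exactly one.

The $2N$ assignments are thus models of $\Phi$, and they form a closed walk in $G_\Phi$. ∎

### A.2 Proof of Proposition 3

Define a map on triples $(b,t,w)\in\{0,1\}\times\{0,\dots,T\}\times\{0,1\}^m$ by
$$H(b,t,w)=\begin{cases}(0,t+1,F(w))&\text{if }t<T,\\(1,0,0)&\text{if }t=T\text{ and }w_1=j,\\(0,0,0)&\text{otherwise.}\end{cases}$$
If $\alpha=j$, every orbit contains $(1,0,0)$. If $\alpha\ne j$, every orbit contains $(0,0,0)$, and $b=0$ throughout the orbit of $(0,0,0)$.

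We first build a net $\theta$ that iterates $H$, and then modify it.

**The net $\theta$.** We use two straight-line programs with instructions $L:=\mathrm{NAND}(A,B)$. Program 1 reads registers $X_1,\dots,X_{2m+1}$, which hold a triple, with $X_1$ holding $b$. It writes each result in a new register, and obtains the complements of the bits of $H(X)$ in registers $Y_h$. Program 0 consists of the instructions $X_h:=\mathrm{NAND}(Y_h,Y_h)$. Each register is written by exactly one instruction.

A register $L$ is represented by a *latch* of two attributes $L,L'$. An instruction $L:=\mathrm{NAND}(A,B)$ has a *request* attribute $P$ and eight *control* attributes of its own. The rules are
$$
\begin{gathered}
G_0\leftarrow P\wedge\neg A,\qquad G_1\leftarrow P\wedge A,\qquad G_2\leftarrow G_1\wedge\neg B,\\
R\leftarrow G_1\wedge B,\qquad S\leftarrow G_0\vee G_2,\\
L\leftarrow S\vee L',\qquad L'\leftarrow L\wedge\neg R,\\
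Z_0\leftarrow R\wedge\neg L,\qquad Z_1\leftarrow S\wedge L',\qquad K\leftarrow Z_0\vee Z_1.
\end{gathered}
$$
Within a program, the attribute $K$ of an instruction is the request of the next one. Let $P_i$ be the first request of program $i$, and $K_i$ its last attribute $K$. One more latch $Q,Q'$ alternates between the programs:
$$Q\leftarrow K_0\vee Q',\quad Q'\leftarrow Q\wedge\neg K_1,\quad P_1\leftarrow Q\wedge\neg K_0,\quad P_0\leftarrow\neg Q'\wedge\neg K_1.$$
An alternative is *clean* if the two attributes of each latch agree and all other attributes are 0.

**Lemma 3.** *Every alternative reachable in $\theta$ from a clean one has exactly one unstable attribute. The resulting sequence executes the two programs alternately, starting with program 1 if $Q=1$ and with program 0 otherwise. A register flips only when an instruction changes its value.*

*Proof.* Suppose the request of an instruction rises while its control attributes are 0 and $L=L'$. Inspection of the rules shows that the following attributes become unstable and flip, one at a time:

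| Operands | Flips |
|---|---|
| $A=0$ | $G_0,\ S,\ (L,L'),\ Z_1,\ K$ |
| $A=1,\ B=0$ | $G_1,\ G_2,\ S,\ (L,L'),\ Z_1,\ K$ |
| $A=B=1$ | $G_1,\ R,\ (L',L),\ Z_0,\ K$ |

The flips in parentheses occur only if the latch must change. When the request later falls, with the operands unchanged, the same control attributes fall in the same order and the latch keeps its value.

In a clean alternative with $Q=1$, only $P_1$ is unstable. It rises, and the instructions of program 1 execute in order until $K_1$ rises. Then $Q'$, $Q$ and $P_1$ fall in turn. The control attributes follow in program order, ending with $K_1$. We reach a clean alternative with $Q=0$.

There only $P_0$ is unstable. It rises, and program 0 executes until $K_0$ rises. Then $Q$ and $Q'$ rise, $P_0$ falls, and the control attributes fall. We reach a clean alternative with $Q=1$.

Whenever a register changes, each instruction that reads it is either later in the same program or in the other program. Its request and control attributes are then 0. So no further attribute becomes unstable, and no operand changes while it is in use. ∎

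**Lemma 4.** *Every alternative of $\theta$ reaches a clean one.*

*Proof.* A *sweep* visits the instructions of each program in order, and in each one updates
$$G_0,G_1,G_2,R,S,L',L,L',Z_0,Z_1,K.$$
If the request is 0, this leaves the control attributes at 0 and $L=L'$. If the request is 1, exactly one of $R,S$ ends at 1, and $K$ ends at 1. So a sweep leaves $K_i=P_i$ for $i=0,1$.

Sweep, and then update $Q',Q,Q'$. Any $P_i$ equal to 1 now has a false rule:

- if $P_0=P_1=1$, this follows from $K_0=K_1=1$;
- if only $P_1=1$, then $Q=0$;
- if only $P_0=1$, then $Q'=1$.

Lower these requests, sweep again, and update $Q'$. The result is clean. ∎

**The net $\psi_j$.** For each attribute $X$ of $\theta$, take two *core* attributes $X$ and $\widehat X$. The rule of $X$ is its rule in $\theta$, with each parent $Y$ replaced by $\widehat Y$. Add four attributes $O,O',U,W$, and set
$$\widehat X\leftarrow X\oplus W,\quad O\leftarrow\neg O',\quad O'\leftarrow O,\quad U\leftarrow O\wedge\widehat X_1,\quad W\leftarrow O\wedge U.$$
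Every attribute has at most two parents. The pair $O,O'$ cycles through its four values, so it can be set at will.

An *image* of an alternative of $\theta$ gives both $X$ and $\widehat X$ the value of $X$ in that alternative, and has $U=W=0$. While $W=0$, a flip of $X$ in $\theta$ is simulated by flipping $X$ and then $\widehat X$. If $X$ is the only unstable attribute in $\theta$, these are the only possible next two flips of core attributes.

Every alternative of $\psi_j$ reaches an image: set $O=0$, update $U$ and $W$, and update all attributes $\widehat X$. By Lemmas 3 and 4, it then reaches an image of a clean alternative with $Q=1$, from which it can iterate $H$.

**Proof of (b).** Let $\alpha\ne j$. Every alternative reaches an image of a clean alternative that has $Q=1$ and holds the triple $(0,0,0)$. Let $o^\circ$ be one such image, say the one with all registers and $O,O'$ at 0.

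Each such image is a trap. Before a first rise of $U$, the attribute $W$ stays 0. The core therefore follows the sequence of Lemma 3, in which $\widehat X_1$ stays 0. So $U$ cannot rise.

**Proof of (a).** Let $\alpha=j$. From any alternative we can reach $\widehat X_1=1$ and raise $U$. As long as we leave $U$ at 1, we can set $W$ at will through $O$. We can then give any $\widehat X$ either value, by choosing $W$ and updating $\widehat X$, without flipping another core attribute.

Let $o$ be any target. For each attribute $X$ of $\theta$ in turn, set its hatted parents so that its rule has value $o[X]$, and update $X$. This is possible because no rule of $\theta$ is constant. Next give all hatted attributes, and then $W$, their values in $o$. If $o[U]=0$, set $O=0$ and lower $U$. Finally set $O,O'$. We have reached $o$. ∎

### A.3 Proof of Proposition 4

Fix $o$. For an attribute $X$ and a vector $v$ of nonnegative integers indexed by its parents, consider sequences from $o$ that flip each parent $P$ exactly $v_P$ times, whether or not these flips are improving. Let $\mu_X(v)$ be the largest number of improving flips of $X$ that can be interleaved with them. Any smaller number is also possible.

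The value $\mu_X(v)$ is the largest number of changes of $f_X$ along a monotone lattice path from $0$ to $v$, plus 1 if $X$ is unstable in $o$. Hence $\mu_X$ is nondecreasing and $\mu_X(v)\le1+\sum_Pv_P$. For fixed $d$, dynamic programming tabulates $\mu_X$ in polynomial time for entries up to $n$.

Call a nonnegative integer vector $\nu$, indexed by all attributes, *feasible* if $\nu_X\le\mu_X(\nu_{\mathrm{Pa}(X)})$ for every $X$. In a polytree, distinct parents have disjoint sets of ancestors. By induction, $\nu_X$ is then at most one plus the number of ancestors of $X$, so $\nu_X\le n$.

The flip counts of an improving sequence from $o$ are feasible. Conversely, let $\nu$ be feasible. For each family $\{X\}\cup\mathrm{Pa}(X)$, choose an order of its flips in which all $\nu_X$ flips of $X$ are improving. Process the families in a breadth-first order of the underlying forest. Each family meets the union of the earlier ones in at most one attribute, whose successive flips are ordered identically on both sides. Two linear orders that agree on their intersection have a common linear extension. So the chosen orders merge into one improving sequence with counts $\nu$.

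Call $\nu\ge0$ *saturated* if $\mu_X(\nu_{\mathrm{Pa}(X)})-\nu_X\in\{0,1\}$ for every $X$. For a target $o'$, there is at most one saturated vector with $\nu_X\equiv o[X]+o'[X]\pmod 2$ for all $X$. It is found in topological order, by taking the largest integer of the right parity that is at most $\mu_X(\nu_{\mathrm{Pa}(X)})$. If some feasible vector has these parities, monotonicity shows inductively that the computed entries are at least its entries, and hence nonnegative.

This decides membership, and it puts $\mathrm{Up}(o)$ in bijection with the saturated vectors. These are the solutions of a constraint network with domains $\{0,\dots,n\}$, arity at most $d+1$, and a forest as incidence graph. Summing from the leaves counts them in polynomial time. ∎

### A.4 Proof of Proposition 5

Remove redundant parents, so that each rule is a constant or a literal. Both $\mathrm{Up}(o)$ and $[o]$ are products over the connected components. A tree component is covered by Proposition 4 and has singleton classes.

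Any other component consists of a cycle $\Gamma$ of length $\lambda\ge2$, with $t$ further attributes in trees directed away from it. We restrict attention to this component. *Mark* the unstable attributes of $\Gamma$, and let $k(o)$ be the number of marks.

**Lemma 5.** *(a) The parity of $k(o)$ is that of the number of negated rules on $\Gamma$. Each set of marks of that parity arises from exactly two instantiations of $\Gamma$, which are complementary.*

*(b) If $0<k(o)<\lambda$, then $[o]=\{o':k(o')=k(o)\}$ and $\mathrm{Up}(o)=\{o':k(o')\le k(o)\}$.*

*(c) Otherwise, $[o]=\{o\}$.*

*Proof.* (a) Sum $o[X]\oplus f_X(o)$ around $\Gamma$ to obtain the parity. Given marks of that parity, either value of one attribute determines the other values.

An improving flip on $\Gamma$ moves a mark to its successor if the successor is unmarked, and otherwise erases both marks. So $k$ never increases.

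(c) No flip on $\Gamma$ preserves $k$, and the rest of the component is acyclic.

(b) Take any move of a mark to an unmarked successor. Going backwards around $\Gamma$, advance each other mark to the original position of the mark ahead of it. Finally, let the first mark complete its own such trip. This flips every attribute of $\Gamma$ once and restores the set of marked positions. Doing it twice restores the alternative.

Thus every move can be undone, and complementary instantiations reach each other. Moves and their inverses connect all sets of $k(o)$ marks. By (a), all instantiations of $\Gamma$ with $k(o)$ marks reach each other.

In particular, each attribute of $\Gamma$ can take either value. We can therefore set the tree attributes at will, deepest first, by updating along the path from $\Gamma$. This proves the formula for $[o]$.

If $k(o)\ge2$, we can bring two marks together and erase them, and induction gives the formula for $\mathrm{Up}(o)$. When these are the last two marks, we first set the trees and choose the appropriate one of the two complementary instantiations. ∎

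For each admissible $k$, exactly $2^{t+1}\binom\lambda k$ alternatives have $k$ marks. This settles the proposition in case (b).

In case (c), let $\mathcal R$ be the set reached from $o$ without flips on $\Gamma$. It is covered by Proposition 4, after replacing each rule on $\Gamma$ by the constant $o[X]$.

- If $k(o)=0$, then $\mathrm{Up}(o)=\mathcal R$.
- If $k(o)=\lambda\ge3$, the first flip on $\Gamma$ leads to case (b). So $\mathrm{Up}(o)$ is the disjoint union of $\mathcal R$ and $\{o':k(o')\le\lambda-2\}$.
- If $k(o)=\lambda=2$, with $\Gamma=\{X,Y\}$, at most one flip occurs on $\Gamma$. Define $\mathcal R_X$ like $\mathcal R$, but with the constant rule $1-o[X]$ for $X$, and define $\mathcal R_Y$ similarly. Then $\mathrm{Up}(o)=\mathcal R_X\cup\mathcal R_Y$ and $\mathcal R_X\cap\mathcal R_Y=\mathcal R$.

In each case, membership and size are computable in polynomial time. ∎

## B Proofs for Section 5 (Queries)

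**Upper bounds.** For $\mathsf{CP}$, a sequence witnessing $o'\succeq o$ can be guessed one alternative at a time. By Savitch's theorem, $\succeq$ is decidable in polynomial space. Every query of Theorem 1 can then be answered in polynomial space by enumerating alternatives or pairs of alternatives.

**Encoding graphs.** A graph whose edge relation is given by a circuit can be written as $G_\Phi$ in polynomial time, using the standard reduction to one-in-three satisfiability (cf. [Sch78]). Introduce variables for the gates to obtain a 3-CNF. Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by the constraints
$$(\neg\ell_1,a,b),\qquad(\ell_2,b,c),\qquad(\neg\ell_3,c,d),$$
with new variables $a,b,c,d$. These can be satisfied exactly when the clause is true. From an edge, a corresponding model is computable in polynomial time.

The graphs below contain a step counter, as in [GLTW08]. We write $\mathbf 1$ for the alternative of $\psi_1$ in which all attributes are 1.

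**Proof of Proposition 6.** Take the graph with edges $(t,w)\to(t+1,F(w))$ for $t<T$, and $(T,w)\to(0,0)$ when $w_1=1$. Any cycle passes through $(0,0)$, so there is a cycle exactly when $\alpha=1$. Proposition 2(b) gives hardness.

By Lemma 5, a one-parent net is inconsistent exactly when some dependency cycle admits a number of marks strictly between 0 and $\lambda$. This always happens for $\lambda\ge3$. For $\lambda=2$, it happens exactly when the number of negated rules is odd. ∎

**Proof of Proposition 7.** Tractability follows from Proposition 5.

For hardness, take vertices $(j,t,w)$ with $j\in\{0,1\}$. The edges are $(j,t,w)\to(j,t+1,F(w))$ for $t<T$, and $(j,T,w)\to(1-j,0,0)$ when $w_1=j$. A path of even length $2^m$ leads from $(\alpha,0,0)$ to $(1-\alpha,0,0)$, and the path from the latter vertex ends in a sink. Any cycle would contain one of these two vertices, so the graph is acyclic.

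The net of Proposition 2 is therefore consistent. Let $\sigma_j$ be a model for the edge leaving $(j,0,0)$, and put $a_j=o_0(\sigma_j)$. Proposition 2(a) and consistency give
$$a_{1-\alpha}\succ a_\alpha. \tag{3}$$
This proves hardness for $\succeq$ and $\succ$.

For $\bowtie$, add an isolated attribute with rule 1. The alternatives $(a_0,0)$ and $(a_1,1)$ are incomparable exactly when $\alpha=1$. For $\sim$, Proposition 3 shows that $o^\circ\sim\mathbf 1$ in $\psi_1$ exactly when $\alpha=1$. ∎

**Proof of Proposition 8.** Let $\chi\in\mathsf{CPnet}_1$ have the attributes of $\psi_1$, the same rules for $O,O'$, and the rule $O$ for every other attribute. In $\chi$, every alternative reaches every other one. By Proposition 3, $\psi_1$ is equivalent to $\chi$ exactly when $\alpha=1$.

For tractability, we use the following criterion. Two binary nets are equivalent if and only if, whenever their rules for an attribute $X$ disagree at $o$, both nets satisfy $o\sim o^X$. The condition is necessary because the nets orient this flip in opposite directions. It is sufficient because each improving flip of either net is then matched by an improving sequence of the other.

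In a one-parent net, Lemma 5 describes the alternatives with $o\not\sim o^X$:

- If $X$ lies in a tree component, these are all alternatives.
- If $X$ lies in a tree attached to a cycle, they are those where the cycle has 0 or $\lambda$ marks. At most four instantiations of the cycle do so.
- If $X$ lies on a cycle, they are those where $X$ and its successor are both marked or both unmarked. This depends on at most three attributes.

Each set is an explicit union of at most eight subcubes. The set on which the two rules for $X$ disagree is a union of at most four subcubes. So the criterion can be checked in polynomial time.

For $\mathsf{GAI}$, a pair of alternatives certifies inconsistency or inequivalence. By [WY92], it is NP-complete to decide whether two distinct subsets of given positive integers $s_1,\dots,s_n$ have the same sum. This happens exactly when $g(o)=\sum_i s_i\,o[X_i]$ is inconsistent. The additive utility $2^ng(o)+\sum_i2^{i-1}o[X_i]$ preserves all strict comparisons of $g$ and has no ties. It is therefore equivalent to $g$ exactly when $g$ is consistent. ∎

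**Proof of Proposition 9.** For $\mathsf{CPnet}_1$, compare all pairs in $S$ and sort topologically. For hardness, (3) shows that the only answer for $S=\{a_0,a_1\}$ and $p=1$ is $a_{1-\alpha}$. ∎

**Proof of Proposition 10.** For $\mathsf{CPnet}_1$, test whether $|\mathrm{Up}(o)|=|[o]|$ by Proposition 5. For extraction, start from any $o$. Move and erase marks until each cycle has at most one, and then update all tree attributes from the top down. This takes polynomially many flips. In the resulting alternative $o^*$, each component either has no unstable attribute or has a cycle with exactly one mark. By Lemma 5, $o^*$ is undominated.

For hardness of checking, consider $\mathbf 1$ in $\psi_1$. If $\alpha=1$, it is undominated. If $\alpha=0$, it reaches a trap and cannot be reached back, so it is dominated.

For hardness of extraction, take disjoint copies of $\psi_0$ and $\psi_1$, with distinguished attributes $U_0$ and $U_1$. Add two attributes
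$$L\leftarrow U_1\vee L',\qquad L'\leftarrow L\wedge\neg U_0.$$
Let $o$ be any undominated alternative. From $o$, bring $\psi_{1-\alpha}$ to a trap, set $U_\alpha=1$, and update $L',L,L'$. We obtain an alternative $o'$ with $L=L'=\alpha$.

From $o'$ onwards, $U_{1-\alpha}$ stays 0. Hence $L$ and $L'$ remain stable, whatever the value of $U_\alpha$. Since $o$ is undominated, $o'$ reaches $o$, and so $o[L]=\alpha$. ∎

**Proof of Proposition 11.** The counting algorithms follow from Propositions 4 and 5, since acyclic nets have $[o]=\{o\}$.

For $\succ$-cut extraction in $\mathsf{CPnet}_1$, first test whether $o$ is undominated. If it is not, return the undominated alternative $o^*\succeq o$ constructed in the preceding proof. We have $o^*\succ o$, because $o^*\sim o$ would make $o$ undominated.

In $\psi_1$, the $\succ$-cut of $\mathbf 1$ is empty exactly when $\alpha=1$. This proves hardness of $\succ$-cut extraction and $\succ$-cut counting. Finally, if $\psi_1$ has $n$ attributes, the $\succeq$-cut of $o^\circ$ has $2^n-1$ elements exactly when $\alpha=1$. This proves hardness of $\succeq$-cut counting. ∎
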